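# OPTIMAL SIZE OF LMI RELAXATIONS FOR ROBUST POLYNOMIAL SEMI-DEFINITE PROGRAMS WITH LARGE DATA MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For fixed monomial bases, a matrix sum-of-squares relaxation of a robust Semi-Definite Program (SDP) has a size proportional to the dimension $p$ of the data matrices. We determine how large the factor in front of $p$ must be in order to reach relative accuracy $\epsilon$. Suppose the data have degree $d\ge2$ in $m\ge2$ parameters, which range over a compact semi-algebraic set with interior points. Then a Linear Matrix Inequality (LMI) of size $O(p\,\epsilon^{-(m-1)/2})$ suffices. For small $\epsilon$ and $p\ge\epsilon^{-C}$, no LMI of smaller order of magnitude does, whatever its structure and auxiliary variables. For affine data on an ellipsoid with $m\ge3$ the exact exponent is $(m-2)/2$. For a general compact semi-algebraic set it is $(k-1)/2$, up to an arbitrarily small loss. Here $k\ge2$ is the dimension of the set or, for affine data, of the extreme points of its convex hull. The proof converts an arbitrary LMI into a matrix sum-of-squares relaxation and then defeats every small basis with a random polynomial matrix.

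**Keywords:** Robust semi-definite programming, sum-of-squares (sos), Linear Matrix Inequalities, extension complexity, random matrices

## 1. INTRODUCTION

Robust stability and performance tests commonly require a matrix inequality to hold on a whole set of parameters. They lead to the robust SDP

$$\text{infimize } c_0^Ty\quad\text{subject to}\quad F(x,y)\succ0\ \text{ for all } x\in\mathbf\Delta. \tag{1}$$

The symmetric $p\times p$ matrix $F$ is affine in $y$ and polynomial of degree at most $d\ge1$ in $x$. The set $\mathbf\Delta\subset\mathbb R^m$ is compact and semi-algebraic.

For $\mathbf\Delta=\{x:G(x)\preceq0\}$, Hol and Scherer (2005) proved that matrix sos relaxations of (1) converge under a constraint qualification; see also (Scherer and Hol, 2006). Their advantage over scalarization is that fixed bases give an LMI with $pN$ rows, where $N$ does not depend on $p$. Two questions remain. How large must $N$ be for a prescribed accuracy? Could an entirely different LMI do better?

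Let $\mathcal L_p$ be the space of symmetric $p\times p$ polynomial matrices of degree at most $d$, viewed as functions on $\mathbf\Delta$, with the norm $\|F\|=\max_{\mathbf\Delta}\|F(x)\|$. Fix a probability measure $\mu$ with support $\mathbf\Delta$ and put $\bar F=\int F\,d\mu$. For $0\le\epsilon<1$ let

$$\mathcal P_p(\epsilon)=\{F\in\mathcal L_p:\ F(x)\succeq\epsilon\bar F\ \text{ for all }x\in\mathbf\Delta\}.$$

An *$\epsilon$-relaxation of size $M$* is a set

$$\mathcal C=\{F:\ \Lambda(F,\zeta)\succeq0\text{ for some }\zeta\}\quad\text{with}\quad\mathcal P_p(\epsilon)\subset\mathcal C\subset\mathcal P_p(0). \tag{2}$$

Here $\Lambda$ is an affine symmetric $M\times M$ matrix function, and linear equations on $(F,\zeta)$ may be added free of charge. Thus $\mathcal C$ is a safe test which accepts every $F$ with relative margin $\epsilon$. If $d=1$ and $\mu$ has mean zero, $\mathcal P_p(\epsilon)$ consists of the $F$ that are positive semi-definite on $\mathbf\Delta/(1-\epsilon)$. This is the notion of tightness used by Ben-Tal and Nemirovski (2002). Let $M_p(\epsilon)$ be the least size of an $\epsilon$-relaxation.

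A priori error bounds are known for particular schemes. These include region dividing (Oishi, 2006) and the matrix sos hierarchy (Huang, 2024; Tran and Toh, 2024). On a $k$-dimensional sphere, the rate of Fang and Fawzi (2021) corresponds to size $O(p\,\epsilon^{-k/2})$. Sharp degree bounds for scalar certificates were obtained by Zhao and Gan (2026). Such results do not restrict other LMIs, and auxiliary variables sometimes reduce the dependence on $\epsilon$ to a logarithm (Ben-Tal and Nemirovski, 2001).

Exact LMI descriptions are often impossible (Scheiderer, 2018; Fawzi, 2021; Dannemüller and Netzer, 2025), but these results give no rate. Lower bounds for arbitrary approximate LMIs are known when the number of variables grows (Lee *et al.*, 2015; Gharibian *et al.*, 2026). We are not aware of matching upper and lower bounds for a fixed uncertainty set.

Put $Z=\mathbf\Delta$ if $d\ge2$. If $d=1$, let $Z$ be the closure of the set of extreme points of $\operatorname{conv}\mathbf\Delta$. In both cases $F\in\mathcal L_p$ is positive semi-definite on $\mathbf\Delta$ iff it is so on $Z$. Let $k=\dim Z$, and assume $k\ge2$. Our main result, Theorem 7, states that for small $\epsilon$ and $p\ge\epsilon^{-C}$:

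- $M_p(\epsilon)$ has the exact order $p\,\epsilon^{-(k-1)/2}$ if $d\ge2$ and $\mathbf\Delta$ has interior points ($k=m$), or if $d=1$ and $\mathbf\Delta$ is a solid ellipsoid ($k=m-1$);
- in all other cases the same holds up to an arbitrarily small loss in the exponent.

The upper bounds hold for all $p$. They come from treating one parameter exactly and gridding the others. The main point is that nothing can improve on this for large data matrices. We make no claim of optimality for fixed small $p$.

Section 2 reduces arbitrary LMIs to sums of squares, and Section 3 constructs polynomial matrices that require large bases. Section 4 proves the main result, and Section 5 applies it to the relaxations of Hol and Scherer. Constants $c,C>0$ may change from line to line and never depend on $p$ or $\epsilon$. Basic facts on semi-algebraic sets are taken from (Bochnak *et al.*, 1998).

## 2. FROM ARBITRARY LMIS TO SUMS OF SQUARES

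Let $X$ be a finite set. Let $U$ be a complex vector space of functions on $X$ with values in a finite-dimensional Hilbert space. A Hermitian matrix function $Q$ on $X$ is called *$U$-sos* if

$$Q(x)=\sum_iT_i(x)^*T_i(x),\qquad x\in X,$$

for finitely many $T_i$ whose columns belong to $U$. If the entries of a matrix function $Y$ lie in a space $\mathcal A$ of scalar functions, then

$$Q\text{ is }U\text{-sos}\ \Longrightarrow\ Y^*QY\text{ is }\mathcal AU\text{-sos},\qquad\dim\mathcal AU\le\dim\mathcal A\cdot\dim U. \tag{3}$$

The first lemma says that every LMI contains a matrix sos relaxation with essentially the same ratio of size to dimension. Its proof starts from the factorization of Gouveia *et al.* (2013). The device of differentiating at a generic point is borrowed from Scheiderer (2018) and Fawzi (2021).

**Lemma 1.** Suppose there is an $\epsilon$-relaxation of size $M$ in dimension $p$. Let $1\le s\le p-2$ and let $X\subset\mathbf\Delta$ be finite. Then there is a space $U$ with

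$$\dim U\le\frac{M}{p-s-1}$$

such that every $F\in\mathcal P_s(\epsilon)$ is $U$-sos on $X$.

**Proof.** Restrict $\Lambda$ to the affine hull of its feasible set and remove its common kernel. This makes the LMI strictly feasible without enlarging it.

For $x\in X$ and $v\in\mathbb R^p$, the function $v^TF(x)v$ is nonnegative on the feasible set. By duality it equals $\operatorname{Trace}(R\Lambda(F,\zeta))+r$ with $R\succeq0$ and $r\ge0$. Since $0\in\mathcal C$, we have $r=0$. Choose $R$ semi-algebraically in $v$ and put $T(x,v)=R^{1/2}$. For $F\in\mathcal C$ choose a feasible $\zeta$ and put $C_F=\Lambda(F,\zeta)^{1/2}$. In the Frobenius norm,

$$v^TF(x)v=\|C_FT(x,v)\|^2. \tag{4}$$

Semi-algebraic maps are differentiable on an open dense set. Hence all $T(x,\cdot)$, $x\in X$, are differentiable at some $v_0\ne0$. Let $T'(x,w)$ be the derivative in direction $w\in H:=v_0^\perp$. If $F\in\mathcal C$ satisfies $Fv_0=0$, then $C_FT(x,v_0)=0$. Inserting $v=v_0+tw$ in (4), dividing by $t^2$ and letting $t\to0$ gives

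$$w^TF(x)w=\|C_FT'(x,w)\|^2.$$

Let $\mathcal F$ be the space of functions $X\to\mathbb R^M$. Each $\xi\in\mathbb R^M$ defines a linear map $w\mapsto T'(\cdot,w)^T\xi$ from $H$ to $\mathcal F$. These maps form a space $\mathcal W$ of dimension at most $M$. Taking for $\xi$ the rows of $C_F$, we obtain

$$w^TF(x)w=\sum_i|(\omega_iw)(x)|^2,\qquad\omega_i\in\mathcal W. \tag{5}$$

Identify $H$ with $\mathbb R^s\times\mathbb R^{p-s-1}$ and split $\omega=(\omega',\omega'')$ accordingly. For an $s\times(p-s-1)$ matrix $B$, define the linear map

$$\Theta_B(\omega)=\omega''-\omega'B,\qquad\omega\in\mathcal W.$$

Choose $B_0$ at which its rank is maximal. Let $U\subset\mathcal F$ be the sum of the ranges of $\omega'$ over all $\omega\in\ker\Theta_{B_0}$.

The rank is constant near $B_0$. Hence, for any $B$, each $\omega\in\ker\Theta_{B_0}$ is the starting point of a differentiable curve $\omega(t)\in\ker\Theta_{B_0+tB}$. Differentiation gives $\Theta_{B_0}(\dot\omega(0))=\omega'B$. The range of $\Theta_{B_0}$ therefore contains every linear map from $\mathbb R^{p-s-1}$ to $U$. It follows that $(p-s-1)\dim U\le M$.

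Finally, let $F\in\mathcal P_s(\epsilon)$. The quadratic form

$$tv_0+(w',w'')\ \mapsto\ (w'+B_0w'')^TF(x)(w'+B_0w'')$$

belongs to $\mathcal P_p(\epsilon)\subset\mathcal C$ and annihilates $v_0$. It vanishes for $w'=-B_0w''$, so all $\omega_i$ in its representation (5) lie in $\ker\Theta_{B_0}$. Setting $w''=0$ and complexifying $U$ shows that $F$ is $U$-sos. ■

The second lemma lowers the degree. For $w\in\mathbb R^l$ and a block vector $v=(v_\alpha)_{|\alpha|\le d_0}$, let $r$ be the vector of residuals

$$r_{\alpha,i}=v_{\alpha+e_i}-w_iv_\alpha,\qquad|\alpha|<d_0,\quad1\le i\le l.$$

Note that $r=0$ iff $v_\alpha=w^\alpha v_0$ for all $\alpha$.

**Lemma 2.** Let $F(w)=\sum_{|\alpha|\le d_0}F_\alpha w^\alpha$ be Hermitian with $\|F_\alpha\|\le1$, and let $R\ge1$. There are an affine Hermitian matrix $F^\flat(w)$, a constant orthogonal projection $J$ and $\lambda>0$ such that

$$v^*\big(F^\flat(w)+\lambda|w|^2J\big)v\ \ge\ v_0^*F(w)v_0+|r|^2\qquad\text{for }|w|\le R,$$

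with equality if $r=0$. Both $\lambda$ and the coefficients of $F^\flat$ are bounded in terms of $l,d_0,R$. All matrices are real if $F$ is real.

**Proof.** Join $0$ to each $\alpha$ by a chain of steps $\beta\to\beta+e_i$. Summing over this chain,

$$v_\alpha-w^\alpha v_0=\sum_{(\beta,i)}w^{\alpha-\beta-e_i}r_{\beta,i}. \tag{6}$$

The form

$$\operatorname{Re}\sum_\alpha\Big(v_0^*F_\alpha v_\alpha-\sum_{(\beta,i)}v_{\alpha-\beta-e_i}^*F_\alpha r_{\beta,i}\Big)$$

is affine in $w$. By (6) it differs from $v_0^*F(w)v_0$ by the real part of a sum of terms $(v_{\alpha-\beta-e_i}-w^{\alpha-\beta-e_i}v_0)^*F_\alpha r_{\beta,i}$. By (6) again, this difference has modulus at most $(\lambda-1)|r|^2$ for a suitable $\lambda$. Now add $\lambda|r|^2$, whose only non-affine part is $\lambda|w|^2\sum_{|\alpha|<d_0}|v_\alpha|^2$. ■

## 3. POLYNOMIAL MATRICES THAT REQUIRE LARGE BASES

We begin with a random matrix estimate. It compares Gaussian matrices with an operator-valued semicircular element (Shlyakhtenko, 1999) by the moment method, in the spirit of Haagerup and Thorbjørnsen (1999).

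A centered Hermitian Gaussian matrix $A$ has *profile* $(\rho_{ab})$ if $\mathbb E A_{ab}A_{a'b'}$ equals $\rho_{ab}$ for $(a',b')=(b,a)$ and vanishes otherwise. Let $P$ be a symmetric stochastic matrix indexed by a finite set $V$. Put $\mathcal I=V\times\{1,\dots,t\}$ and write $u(a)$ for the first component of $a\in\mathcal I$. The normalized trace is denoted by $\operatorname{tr}$.

Let $\mathcal H$ be a finite-dimensional Hilbert space. Let $\mathcal D$ be the algebra of families $B=(B_u)_{u\in V}$ of operators on $\mathcal H$, and put

$$\eta(B)_u=\sum_{u'}P_{uu'}B_{u'}.$$

On $\mathbb C^{\mathcal I}\otimes\mathcal H$, we let $B$ act block-diagonally with blocks $B_{u(a)}$, and we let $A$ act as $A\otimes I$.

The comparison model acts on $\ell^2(\text{nonempty finite sequences in }V)\otimes\mathcal H$. There $B$ acts on $e_{(u_0,\dots,u_j)}\otimes\mathcal H$ as $B_{u_j}$, and

$$Le_{(u_0,\dots,u_j)}=\sum_u\sqrt{P_{u_ju}}\;e_{(u_0,\dots,u_j,u)},\qquad S=L+L^*.$$

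Then $L^*BL=\eta(B)$. In particular $L^*L=I$ and $\|S\|\le2$. Let $\tau$ be the state which takes the normalized trace of the compression to sequences of length one.

**Lemma 3.** Let $A$ be indexed by $\mathcal I$, with profile $\rho_{ab}\le P_{u(a)u(b)}/t$.

(a) The probability that $\|A\|>3$ is at most $3|\mathcal I|(4/9)^{\lfloor\sqrt t\rfloor}$.

(b) If $\rho_{ab}=P_{u(a)u(b)}/t$ for all $a,b$, then all contractions $B_0,\dots,B_r\in\mathcal D$ satisfy

$$\big|\mathbb E\operatorname{tr}(B_0AB_1\cdots AB_r)-\tau(B_0SB_1\cdots SB_r)\big|\le2^r\big(e^{r^3/t^2}-1\big).$$

**Proof.** Odd moments vanish, so let $r=2h$. Wick's formula expresses the expectation as a sum over pairings of the $2h$ factors $A$.

A pairing of genus $g$ identifies the summation indices into $h+1-2g$ classes. These are the vertices of a connected graph with $h$ edges, each weighted by an entry of $\rho$. Sum along a spanning tree, using that the row sums of $\rho$ are at most one, and bound the other $2g$ weights by $1/t$. The normalized trace of the product of the $B$'s has modulus at most one. Hence the pairing contributes at most $t^{-2g}$ in modulus.

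In case (b), a pairing of genus zero is non-crossing. It is evaluated by repeatedly replacing an innermost $ABA$ with $\eta(B)$. Because $L^*BL=\eta(B)$, these contributions add up to $\tau(B_0S\cdots SB_r)$.

The sum of $t^{-2g}$ over all pairings is the $2h$-th moment of a normalized $t\times t$ GUE matrix. Write it as $b_h$ times the $h$-th Catalan number. The latter counts the non-crossing pairings and is at most $4^h$. The Harer–Zagier recursion (Anderson *et al.*, 2010, Section 3.3) states that

$$b_{h+1}=b_h+\frac{h(h+1)}{4t^2}\,b_{h-1},\qquad b_0=b_1=1.$$

Thus $b_h\le e^{h^3/t^2}$, which proves (b). It also gives $\mathbb E\operatorname{tr}A^{2h}\le4^he^{h^3/t^2}$. Markov's inequality with $h=\lfloor\sqrt t\rfloor$ then yields (a). ■

For $\xi\in\mathbb R^k$ put $z_i=(1+\mathrm i\xi_i)/(1-\mathrm i\xi_i)$, and let

$$X_n=\{\xi\in[-1,1]^k:\ z_1^n=\dots=z_k^n=1\}.$$

For $n\ge3$ we have $(n/3)^k\le|X_n|\le n^k$.

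**Theorem 4.** For each $k\ge2$ there are $c,C>0$ with the following property. Let $n\ge C$, and let $U$ be any space of functions on $X_n$ with $\dim U\le cn^{k-1}$. Then there is a Hermitian polynomial matrix $F(\xi)$, of degree at most $2k$ and dimension at most $n^C$, such that

- $F\succeq0$ on $\mathbb R^k$ and $F\preceq I$ on $[-1,1]^k$;
- every $U$-sos $Q$ satisfies $\|Q(\xi)-F(\xi)\|>cn^{-2}$ for some $\xi\in X_n$.

The matrix $F$ will couple many long lattice paths at random. A certificate for $F$ must assign to each path a vector in a subspace determined by $U$. If $U$ is small, these subspaces overlap too little to reproduce the couplings. The test that detects this is inspired by the path kernels of Charikar *et al.* (2009) and the word decomposition of Haagerup (1979).

**Proof.** Define polynomials by $\varphi_0=1$, $\varphi_1=x$ and $\varphi_{j+1}=x\varphi_j-\varphi_{j-1}$. Fix the following quantities, which depend only on $k$:

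$$\ell=k+2,\qquad\lambda=12\cdot3^k,\qquad\beta=\lambda+2,\qquad\delta=\frac1{8(\lambda+4)},$$

$$K=\sum_{j=0}^{2\ell-2}\beta^j\varphi_j,\qquad\kappa=\max_{[-3,3]}|K|.$$

Below, $c\le1$ is chosen small in terms of $k$, and then $n$ is taken large.

*Step 1: Paths.* Let $V$ be the set of pairs $u=(o,\theta)$ with $o,\theta\in\{0,\dots,n-1\}^k$. The path $u$ has the *ports* $(u,j)$, $0\le j<n$, located at

$$\pi_u(j)=o+\lfloor j\theta/n\rfloor\in\mathbb Z^k.$$

The *site* of a port is its location modulo $n$. Each site carries $n^{k+1}$ ports. Let $P_{uu'}$ be $n^{-k-2}$ times the number of pairs $(j,j')$ for which $(u,j)$ and $(u',j')$ share a site. Then $P$ is symmetric and stochastic. We claim that

$$(P^i)_{uu'}\le C_1/|V|\qquad\text{for all }i\ge\ell. \tag{7}$$

It suffices to treat $i=\ell$. One step of the Markov chain picks a uniform port on the current path, and then a uniform port at the same site. In $\ell$ steps it visits $\ell$ sites. These differ by $k+1$ independent increments $\lfloor j\theta/n\rfloor-\lfloor j'\theta/n\rfloor$, each with uniform $(\theta,j,j')$.

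Given $j\ne j'$, the coordinates of an increment are independent. Each takes any given value modulo $n$ with probability at most $3/|j-j'|$. Let $h$ be the largest $|j-j'|$ among the increments. Conditionally on all $j,j'$, the last site takes any given value with probability at most $(6/(h+1))^k$. Since $\mathbb P(h<r)\le(2r/n)^{k+1}$,

$$\mathbb E(h+1)^{-k}\le\sum_{1\le2^i\le n}2^{-ik}\big(2^{i+2}/n\big)^{k+1}\le Cn^{-k}.$$

A given final path has $n$ ports, and each of them is selected with probability at most $Cn^{-k}n^{-k-1}$. As $|V|=n^{2k}$, this proves (7).

*Step 2: The polynomial matrix.* An integer $t$ with $n\le t\le n^C$ is chosen in Step 4. Let $\Gamma=(\Gamma^{jj'})_{0\le j,j'<n}$ be a Hermitian Gaussian matrix with blocks indexed by $\mathcal I$. Its profile at $((a,j),(b,j'))$ is $1/(tn^{k+2})$ if $(u(a),j)$ and $(u(b),j')$ share a site, and zero otherwise. Then

$$A=\sum_{j,j'}\Gamma^{jj'}$$

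has profile $P_{u(a)u(b)}/t$.

For $z$ on the unit torus let $D_j=\operatorname{diag}(z^{\pi_{u(a)}(j)})_{a\in\mathcal I}$. For $v=(v_0,\dots,v_{n-1})$ with $v_j\in\mathbb C^{\mathcal I}$, put

$$g_0=D_0^*v_0,\qquad g_j=D_j^*v_j-D_{j-1}^*v_{j-1}\quad(j\ge1).$$

Define $F_0(z)$ by

$$v^*F_0(z)v=\lambda\Big(|g_0|^2+n\sum_{j\ge1}|g_j|^2\Big)-v^*\Gamma v. \tag{8}$$

Since $\pi_u(j)-\pi_u(j-1)\in\{0,1\}^k$, this is a trigonometric polynomial of degree at most one in each variable.

Substituting $v_j=D_j(g_0+\dots+g_j)$ gives

$$v^*\Gamma v=\sum_{i,i'}\ \sum_{e\in\{-1,0,1\}^k}z^{ne}\,g_i^*A^{i,i',e}g_{i'}.$$

Here $A^{i,i',e}$ is formed like $A$, but only from the entries $\Gamma^{jj'}_{ab}$ with $j\ge i$, $j'\ge i'$ and $\pi_{u(b)}(j')-\pi_{u(a)}(j)=ne$. Write it as $A'+\mathrm iA''$ with $A',A''$ Hermitian. Both $A'$ and $A''$ satisfy the hypothesis of Lemma 3(a). Hence the event $\mathcal E_1$ that $\|A\|\le3$ and all $\|A^{i,i',e}\|\le6$ has probability $1-o(1)$. On $\mathcal E_1$,

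$$|v^*\Gamma v|\le6\cdot3^k\Big(\sum_i|g_i|\Big)^2\le\lambda\Big(|g_0|^2+n\sum_{j\ge1}|g_j|^2\Big).$$

Therefore $0\preceq F_0(z)\preceq10\lambda nI$ on the whole torus. With $\varpi(\xi)=\prod_i(1+\xi_i^2)$, the matrix

$$F(\xi)=\frac{\varpi(\xi)\,F_0(z(\xi))}{10\cdot2^k\lambda n}$$

is a polynomial with the required degree, dimension and bounds.

Let $D=\operatorname{col}(D_0,\dots,D_{n-1})$, so that $\|D\|^2=n$. For $v$ in the range of $D$ all $g_j$ with $j\ge1$ vanish, and on $X_n$ we have $z^{ne}=1$. Hence

$$D^*F_0D=\lambda I-A\qquad\text{on }X_n. \tag{9}$$

*Step 3: The subspaces.* Put $N=\lfloor cn^{k-1}\rfloor$ and $U_0=\varpi^{-1/2}U$. After an isometry at each point, we may assume that these functions take values in $\mathbb C^N$. Let $\mathcal H$ be the space of all functions $X_n\to\mathbb C^N$ with the $\ell^2$ norm. Then $\dim\mathcal H\le n^{2k}$.

Let $\Pi_u$ be the orthogonal projection onto

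$$E_u=\sum_jz^{\pi_u(j)}U_0,\qquad\dim E_u\le nN.$$

We have $\Pi_{(o,\theta)}=z^o\,\Pi_{(0,\theta)}\,z^{-o}$. Averaging over $o$ removes all blocks that connect different points of $X_n$. So $\bar\Pi=|V|^{-1}\sum_u\Pi_u$ acts as multiplication by a matrix function $\bar\Pi(\xi)\succeq0$, and

$$\sum_{\xi\in X_n}\operatorname{Trace}\bar\Pi(\xi)\le nN.$$

Consequently $\|\bar\Pi(\xi)\|\le2nN/|X_n|\le2\cdot3^kc$ on a set $X'$ containing at least half of $X_n$. Let $\chi$ be multiplication by the indicator of $X'$, and put $B=(\chi\Pi_u)_u\in\mathcal D$. By (7),

$$\|B^*L^i\|^2=\|\eta^i(BB^*)\|\le C_1\|\chi\bar\Pi\chi\|\le Cc\qquad\text{for }i\ge\ell. \tag{10}$$

Note that $B$ does not depend on $\Gamma$.

*Step 4: The test operator.* From $L^*L=I$ one obtains by induction

$$\varphi_j(S)=\sum_{i+i'=j}L^i(L^*)^{i'}.$$

Thus $K(S)$ equals $\big(\sum_{i<\ell}\beta^iL^i\big)\big(\sum_{i<\ell}\beta^iL^i\big)^*$ plus a bounded number of terms $\beta^{i+i'}L^i(L^*)^{i'}$ with $\max(i,i')\ge\ell$. By (10), for small $c$,

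$$-\tfrac\delta2I\preceq B^*K(S)B\preceq\kappa I. \tag{11}$$

The same formula gives $\tau(K(S))=1$ and $\tau(SK(S))=\beta$. Hence

$$\tau\big(K(S)(\lambda I-S)\big)=-2. \tag{12}$$

We transfer both facts to the random model. Let

$$Y=B^*K(A^T)B,\qquad\hat Y=\frac{\kappa I-Y}{\kappa+\delta/2}.$$

The transpose $A^T$ has the same profile as $A$. The power $\hat Y^{2h}$ is a combination of words as in Lemma 3(b), with $r\le4\ell h$ and total absolute coefficient at most $C^h$. By (11),

$$\mathbb E\operatorname{tr}\hat Y^{2h}\le1+C^h\big(e^{Ch^3/t^2}-1\big).$$

Choose $h=\lceil C_2\log n\rceil$ so that $\big(\frac{\kappa+\delta}{\kappa+\delta/2}\big)^{2h}\ge n^{4k+2}$. Then choose $t=n+\lceil C_3^h\rceil\le n^C$ so that the expectation is at most 2. The event $\mathcal E_2$ that $\operatorname{tr}\hat Y^{2h}\le n$ has probability $1-o(1)$.

On $\mathcal E_2$, at most a fraction $n^{-4k-1}$ of the eigenvalues of $Y$ lie below $-\delta$. On $\mathcal E_1$ we have $\|Y\|\le\kappa$. So on both events there is an orthogonal projection $\Pi_-$ with

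$$Y\succeq-\delta I-\kappa\Pi_-,\qquad\operatorname{rank}\Pi_-\le n^{-4k-1}|\mathcal I|\dim\mathcal H. \tag{13}$$

By Lemma 3(b) and (12), the variable $\Phi=\operatorname{tr}K(A)(\lambda I-A)$ has mean $-2+o(1)$ and bounded second moment. By Cauchy–Schwarz, its integral over $\mathcal E_1\cap\mathcal E_2$ is also $-2+o(1)$. Fix an outcome in $\mathcal E_1\cap\mathcal E_2$ with $\Phi\le-3/2$. This determines $F$.

*Step 5: The contradiction.* Suppose that $Q$ is $U$-sos and $\|Q-F\|\le cn^{-2}$ on $X_n$. Put

$$Q_1=10\cdot2^k\lambda n\,\varpi^{-1}D^*QD.$$

By (9), for small $c$,

$$\|Q_1-(\lambda I-A)\|\le10\cdot2^k\lambda c\le\min\{1,\,1/(2\kappa)\}\qquad\text{on }X_n.$$

Moreover $Q_1=\sum_iT_i^*T_i$, where column $a$ of $T_i$ is a function $T_{i,a}\in E_{u(a)}$. Put

$$\psi_i=\sum_ae_a\otimes T_{i,a},\qquad\Omega=\sum_i\psi_i\psi_i^*.$$

Since $B\psi_i=\chi\psi_i$,

$$\operatorname{Trace}(Y\Omega)=\sum_{\xi\in X'}\operatorname{Trace}\big(K(A)Q_1(\xi)\big)\le|X'||\mathcal I|\big(\Phi+\tfrac12\big)\le-\tfrac12|X_n||\mathcal I|. \tag{14}$$

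The partial trace of $\Omega$ over $\mathcal H$ is $\sum_{\xi\in X_n}Q_1(\xi)^T$, which has norm at most $(\lambda+4)|X_n|$. This bounds the trace of $\Omega$. Expanding a vector in an orthonormal basis of $\mathcal H$ and applying Cauchy–Schwarz also bounds its norm:

$$\operatorname{Trace}\Omega\le(\lambda+4)|X_n||\mathcal I|,\qquad\|\Omega\|\le(\lambda+4)|X_n|\dim\mathcal H.$$

Together with (13) and $\dim\mathcal H\le n^{2k}$, this gives

$$\operatorname{Trace}(Y\Omega)\ge-(\lambda+4)|X_n||\mathcal I|\,(\delta+\kappa/n)\ge-\tfrac14|X_n||\mathcal I|$$

for large $n$, which contradicts (14). ■

## 4. THE OPTIMAL RELAXATION SIZE

We now transplant Theorem 4 to $\mathbf\Delta$. By Lemma 2, we need coordinates $w$ on $Z$ for which $|w|^2$ is available in degree $d$. For affine data this can be arranged to any order by means of a Schur complement.

**Lemma 5.** For every integer $\nu\ge1$ there are functions $a>0$ and $\sigma$ on $Z$, and a map $w:Z\to\mathbb R^l$ with $l\ge k$, such that the following hold.

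(a) On $Z$ we have $\sigma\ge|w|^2$ and $\sigma=\sigma_0-b^T\Sigma^{-1}b$ with $\Sigma\succ0$. The entries of $a$, $aw$, $a\sigma_0$, $ab$ and $a\Sigma$ are polynomials in $x$ of degree at most $d$.

(b) For all small $\delta>0$ and all $\xi\in[-1,1]^k$, some $x\in Z$ satisfies $(w_1,\dots,w_k)(x)=\delta\xi$ and $\sigma(x)-|w(x)|^2\le C\delta^{2\nu}$.

If $d\ge2$, or if $d=1$ and $\mathbf\Delta$ is a solid ellipsoid, one can take $\sigma=|w|^2$.

**Proof.** If $d\ge2$, some coordinate projection of $Z$ to $\mathbb R^k$ has interior points. Let $w$ be a suitable translate of this projection. For an ellipsoid, let $w$ map $Z$ affinely onto the unit sphere, so that $|w|^2=1$. In both cases take $a=1$, $b=0$ and $\Sigma=1$.

Now let $d=1$ and let $\mathbf\Delta$ be arbitrary. Following the classical argument of Straszewicz (1935), consider the points of $\operatorname{conv}\mathbf\Delta$ that are farthest from some center. They are extreme points, and their closed convex hull lies in exactly the same balls as $\operatorname{conv}\mathbf\Delta$. A compact convex set is the intersection of the balls containing it, so the two sets coincide. Hence the farthest points are dense in $Z$.

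Choose such a point $x_0$, with center $x_c$, near which $Z$ is a smooth $k$-dimensional manifold. The affine function $\varrho(x)=2(x-x_0)^T(x_c-x_0)$ satisfies $\varrho\ge|x-x_0|^2$ on $Z$. Hence there are affine functions $\xi=(\xi_1,\dots,\xi_k)$ which vanish at $x_0$, are local coordinates on $Z$ there, and satisfy $\varrho=|\xi|^2+O(|\xi|^3)$. It follows that $|\varrho-|\xi|^2|\le C\varrho^{3/2}$ on all of $Z$.

For small $\vartheta>0$ put

$$y=\xi/\vartheta,\qquad t=\varrho/\vartheta^2,\qquad a=1+t,\qquad w=\frac{(2y,\,1-t)}{1+t}.$$

Then $|w|^2-1=4(|y|^2-t)/(1+t)^2=O(\vartheta)$ uniformly on $Z$. In the local chart, $t$ tends to $|y|^2$ with all derivatives, uniformly for $|y|\le1$, as $\vartheta\to0$.

Let $f(w)$ be a real polynomial. Apply Lemma 2 to a positive multiple of $f$, undo the scaling, and replace $|w|^2$ by 1. The result is an affine matrix whose block indexed by $\alpha\ne0$ is positive definite on the unit sphere. Its Schur complement $S_f$ is smooth near the sphere and equals $f$ on it.

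Let $f_0=1+((1-w_{k+1})/2)^\nu$, and note that $(1-w_{k+1})/2=t/(1+t)$. Let $f_1,\dots,f_r$ be all monomials of degree at most $2\nu$ in $w_1,\dots,w_k$, each taken with both signs. We seek

$$\sigma=S_{f_0}+\sum_{i\ge1}\theta_iS_{f_i},\qquad\theta_i\ge0.$$

Such a sum is again a Schur complement of an affine matrix in $w$, so it has the form required in (a).

Consider Taylor polynomials of order $2\nu$ at $y=0$. In the limit $\vartheta=0$, that of $S_{f_0}-|w|^2$ is $|y|^{2\nu}$. In the same limit, those of the $S_{f_i}$, $i\ge1$, have a convex hull with the origin in its interior, because $(w_1,\dots,w_k)$ are local coordinates. By continuity we can choose $\theta_i\ge0$, tending to zero with $\vartheta$, such that $\sigma-|w|^2$ has Taylor polynomial $|y|^{2\nu}$.

The derivatives of order $2\nu+1$ are bounded uniformly in $\vartheta$. Hence there is $r_0>0$, independent of $\vartheta$, with

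$$0\le\sigma-|w|^2\le2|y|^{2\nu}\qquad\text{for }|y|\le r_0\text{ in the chart.}$$

On the rest of $Z$, $t$ is bounded away from zero uniformly in $\vartheta$. There

$$\sigma-|w|^2=(t/(1+t))^\nu+o(1)>0$$

for small $\vartheta$. Fixing such a $\vartheta$ gives (a) and (b). ■

**Proposition 6.** Let $k\ge2$ and $\gamma>0$. There are $c,C>0$ such that, for $0<\epsilon\le c$, some finite set $X\subset\mathbf\Delta$ has the following property. For every space $U$ on $X$ with

$$\dim U\le c\,\epsilon^{-(k-1)/2+\gamma}$$

there is $F\in\mathcal P_s(0)$, with $s\le\epsilon^{-C}$ and $\|F\|\le1$, such that $F+2\epsilon I$ is not $U$-sos. If $d\ge2$, or if $d=1$ and $\mathbf\Delta$ is a solid ellipsoid, then $\gamma=0$ is allowed.

**Proof.** Take the data of Lemma 5, with $\nu$, $\delta$ and $n$ to be specified. Form $X$ by choosing a point as in (b) for each $\xi\in X_n$, and identify $X$ with $X_n$. Let $\mathcal A$ be spanned by the functions $a^{-1/2}w^\alpha$ and $a^{-1/2}w^\alpha(\Sigma^{-1}b)_i$ with $|\alpha|\le2k$. Its dimension is bounded.

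If $\dim U\le cn^{k-1}$ with $c$ small, Theorem 4 applies to $\mathcal AU$ and yields a matrix $F_1$. Its coefficients are bounded, because $F_1$ is bounded on the cube. Apply Lemma 2, with $d_0=2k$ and $R\ge\max_Z|w|$, to

$$c_1\delta^{2k}F_1(w_1/\delta,\dots,w_k/\delta),$$

where the constant $c_1>0$ makes all coefficients at most one in norm. Define

$$F_2=a\begin{pmatrix}F^\flat+\lambda\sigma_0J&\lambda\,b^T\otimes J\\ \lambda\,b\otimes J&\lambda\,\Sigma\otimes I\end{pmatrix}.$$

This matrix has degree at most $d$ in $x$ and bounded norm. Its Schur complement is $a(F^\flat+\lambda\sigma J)$, which is positive semi-definite on $Z$ since $\sigma\ge|w|^2$. Hence $F_2\succeq0$ on $\mathbf\Delta$.

The matrix

$$Y=a^{-1/2}\begin{pmatrix}I\\-\Sigma^{-1}b\otimes J\end{pmatrix}\operatorname{col}(w^\alpha I)$$

has bounded norm and entries in $\mathcal A$. By the equality case of Lemma 2, on $X$,

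$$Y^*F_2Y=c_1\delta^{2k}F_1(\xi)+O(\sigma-|w|^2).$$

Let $F$ be the real form $\begin{pmatrix}\operatorname{Re}F_2&-\operatorname{Im}F_2\\ \operatorname{Im}F_2&\operatorname{Re}F_2\end{pmatrix}$, divided by a constant so that $\|F\|\le1$. The compression of the real form by $\operatorname{col}(I,-\mathrm iI)/\sqrt2$ is $F_2$. If $F+2\epsilon I$ were $U$-sos, then (3) would produce an $\mathcal AU$-sos $Q$ with

$$\|Q-F_1\|\le C(\epsilon+\delta^{2\nu})\,\delta^{-2k}\qquad\text{on }X_n.$$

Take $\nu>k$ with $k(k-1)/(2\nu)\le\gamma$, and put

$$\delta=\epsilon^{1/(2\nu)},\qquad n=\big\lfloor c_2\,\epsilon^{-(1-k/\nu)/2}\big\rfloor.$$

For small $c_2$ the last estimate contradicts Theorem 4. If $\sigma=|w|^2$, the term $\delta^{2\nu}$ is absent. In that case keep $\delta$ fixed and take $n=\lfloor c_2\epsilon^{-1/2}\rfloor$. ■

We can now prove the main result.

**Theorem 7.** Let $\mathbf\Delta$ be compact and semi-algebraic, let $k=\dim Z\ge2$, and let $\gamma>0$. There are $c,C>0$, depending only on $\mathbf\Delta,d,\mu,\gamma$, such that for $0<\epsilon\le c$

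$$M_p(\epsilon)\le C\,p\,\epsilon^{-(k-1)/2-\gamma}\qquad\text{for all }p, \tag{15}$$

$$M_p(\epsilon)\ge c\,p\,\epsilon^{-(k-1)/2+\gamma}\qquad\text{for all }p\ge\epsilon^{-C}. \tag{16}$$

Both bounds hold with $\gamma=0$ in each of the following cases:

(i) $d\ge2$ and $\mathbf\Delta$ has interior points;

(ii) $d=1$ and $\mathbf\Delta$ is a solid ellipsoid.

The bound (16) holds with $\gamma=0$ whenever $d\ge2$.

**Proof.** *Lower bound.* Take $X$ and $C$ from Proposition 6. Let $s=\lfloor\epsilon^{-C}\rfloor$ and $p\ge2s+2$. Lemma 1 gives a space $U$ with $\dim U\le2M_p(\epsilon)/p$ for which all of $\mathcal P_s(\epsilon)$ is $U$-sos.

If $0\preceq F\preceq I$ on $\mathbf\Delta$ and $\epsilon\le1/2$, then

$$F+2\epsilon I\succeq2\epsilon I\succeq\epsilon(\bar F+2\epsilon I).$$

So, after padding with zeros to dimension $s$, every such $F+2\epsilon I$ lies in $\mathcal P_s(\epsilon)$ and is $U$-sos. Proposition 6 now forces $\dim U>c\,\epsilon^{-(k-1)/2+\gamma}$. This proves (16) after adjusting the constants.

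*Upper bound.* Identify $\mathcal L_1$ with a fixed complement of the polynomials of degree at most $d$ that vanish on $\mathbf\Delta$, chosen to contain the constants. By equivalence of norms, the derivatives of $f\in\mathcal L_1$ on bounded sets are $O(\|f\|)$. Likewise $\|f\|\le\kappa_0\bar f$ whenever $f\ge0$ on $\mathbf\Delta$, for some constant $\kappa_0$.

By an *arc* we mean the image of $[-1,1]$ under a rational map of bounded degree with positive denominator. Single points are allowed. For small $h>0$ we construct a union $Z_h$ of $R_h$ arcs such that

$$\Big|\min_{Z_h}f-\min_{\mathbf\Delta}f\Big|\le Ch^2\|f\|\qquad\text{for all }f\in\mathcal L_1. \tag{17}$$

We use the theorem of Yomdin (1987) and Gromov (1987): for each $r$, a compact semi-algebraic set of dimension at most $j$ is the union of the images of finitely many $C^r$ maps defined on $[0,1]^j$.

*General case.* Apply this theorem to $Z$ with $r\ge2$. Grid the first $k-1$ coordinates with mesh $h$. By multilinear interpolation, the minimum of $f$ changes by $O(h^2\|f\|)$. Cut each of the resulting curves into $O(h^{-2/r})$ pieces, and replace each piece by its Taylor polynomial of degree $r-1$. This gives (17) with $R_h=O(h^{-(k-1)-2/r})$.

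*Case (i).* Parametrize $\partial\mathbf\Delta$, which has dimension at most $m-1$, by $C^2$ maps, and take the images of all grid points. These $O(h^{-(m-1)})$ points approximate the minimum over $\partial\mathbf\Delta$ to second order. Add the intersections of $\mathbf\Delta$ with the lines $\{g\}\times\mathbb R$, $g\in h\mathbb Z^{m-1}$. Each intersection consists of a bounded number of segments.

At an interior minimizer the gradient of $f$ vanishes. Moving from it towards the nearest line, we reach that line or $\partial\mathbf\Delta$ within distance $O(h)$. This proves (17) with $R_h=O(h^{-(k-1)})$.

*Case (ii).* Identify $Z$ with the unit sphere in $\mathbb R^{k+1}$. Take the meridians $t\mapsto((1-t^2)g,\,2t)/(1+t^2)$, with $g$ in an $h$-net of the unit sphere in $\mathbb R^k$. The tangential gradient vanishes at a minimizer, so (17) holds with $R_h=O(h^{-(k-1)})$.

Now let $h^2$ be a small constant multiple of $\epsilon$, and put

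$$\mathcal C=\{F:\ \bar F\succeq0\ \text{ and }\ F(x)\succeq\tfrac\epsilon2\bar F\text{ on }Z_h\}.$$

To verify (2), consider $f=v^TFv$. If $F\in\mathcal P_p(\epsilon)$, then

$$\min_{Z_h}f\ge(\epsilon-C\kappa_0h^2)\bar f\ge\tfrac\epsilon2\bar f,$$

so $F\in\mathcal C$. Conversely let $F\in\mathcal C$, and put $f_-=\max\{0,-\min_{\mathbf\Delta}f\}$. Then $\|f\|\le\kappa_0\bar f+(\kappa_0+1)f_-$. By (17),

$$\min_{\mathbf\Delta}f\ge\tfrac\epsilon2\bar f-Ch^2\|f\|\ge-\tfrac12f_-.$$

Hence $f_-=0$ and $F\in\mathcal P_p(0)$.

A polynomial matrix of degree at most $2j$ is positive semi-definite on $[-1,1]$ iff it equals $S_0+(1-t^2)S_1$ with sos matrices of degrees at most $2j$ and $2j-2$ (Dette and Studden, 2002). After clearing denominators, each arc therefore costs an LMI of size $O(p)$. So $\mathcal C$ has size $O(pR_h)$. In the general case we take $r\ge1/\gamma$. This proves (15). ■

**Remark.** Block structure does not reduce the number of matrix entries either. Suppose $\Lambda$ has diagonal blocks of sizes $M_j$. The proof of Lemma 1 applies to each block, with common generic $v_0$ and $B_0$, and gives $\dim U\le\sum_j\lfloor M_j/(p-s-1)\rfloor$. Under the hypotheses of (16) we obtain

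$$\sum_jM_j^2\ge c\,p^2\epsilon^{-(k-1)/2+\gamma}.$$

The construction above has $\sum_jM_j^2=O(p^2R_h)$. In cases (i) and (ii), the optimal number of entries is thus of order $p^2\epsilon^{-(k-1)/2}$ for $p\ge\epsilon^{-C}$.

## 5. APPLICATION TO MATRIX SOS RELAXATIONS

Let $\mathbf\Delta=\{x:G(x)\preceq0\}$ with $G$ of dimension $q$. Hol and Scherer (2005) replace the constraint in (1) by

$$F(x,y)-\epsilon'I+\langle S(x),I_p\otimes G(x)\rangle_p=S_0(x),\qquad\epsilon'>0. \tag{18}$$

The pairing has the entries $\operatorname{Trace}(S_{ij}G)$, where the $S_{ij}$ are the $q\times q$ blocks of $S$. The matrices $S_0$ and $S$ are sos with respect to bases $u_0$ and $u$, of lengths $n_0$ and $n_1$. The resulting LMI has size $p(n_0+qn_1)$. For these relaxations the lower bound applies directly to optimal values.

**Corollary 8.** Let $k$, $\gamma$ and $\epsilon$ be as in Proposition 6. For any description $G$ of $\mathbf\Delta$ and any bases with

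$$1+n_0+qn_1\le c\,\epsilon^{-(k-1)/2+\gamma},$$

there is $F\in\mathcal L_p$, with $p\le\epsilon^{-C}$ and $\|F\|\le1$, such that the problem

$$\text{infimize } y\quad\text{subject to}\quad F(x)+yI\succ0\ \text{ for all }x\in\mathbf\Delta$$

has value at most $0$, while its relaxation (18) has value at least $2\epsilon$.

**Proof.** Let $U$ be spanned by the constant $1$, the entries of $u_0$, and the vector functions $u_j(x)(-G(x))^{1/2}e_i$. The scalar and vector values are placed in orthogonal summands. Then $\dim U\le1+n_0+qn_1$. If some $y\le2\epsilon$ is feasible for (18), then

$$F+2\epsilon I=S_0+\langle S,I_p\otimes(-G)\rangle_p+(2\epsilon-y+\epsilon')I$$

is $U$-sos. Proposition 6 supplies an $F$ for which this is impossible. ■

The bases in Corollary 8 may be sparse, of arbitrarily high degree, or non-polynomial. They only have to be chosen before $F$. Table 1 lists some standard uncertainty sets. The last row concerns a matrix-valued description of $\mathbf\Delta$; there $\mathcal P_p(0)$ is the cone of nonnegative biquadratic forms.

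| Uncertainty set | Degree | $k$ | Order of $M_p(\epsilon)/p$ |
|---|---|---|---|
| Box, simplex or ball in $\mathbb R^m$, $m\ge2$ | $d\ge2$ | $m$ | $\epsilon^{-(m-1)/2}$ |
| Euclidean ball in $\mathbb R^m$, $m\ge3$ | $d=1$ | $m-1$ | $\epsilon^{-(m-2)/2}$ |
| Positive semi-definite $q\times q$ matrices of trace one, $q\ge3$ | $d=1$ | $q-1$ | $\epsilon^{-(q-2)/2+o(1)}$ |

Table 1. Optimal LMI size as $\epsilon\to0$, for $p$ above the threshold of Theorem 7
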